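\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator*{\argmin}{argmin}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ph}{\hat{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Approximation Threshold for Metric Labeling on Dense Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the \emph{similar elements} problem one point is chosen from each of
$n$ subsets of a metric space so as to minimize the sum of pairwise
distances.  Felzenszwalb \cite{F18} used star graphs to get a factor of
2 for this problem and for metric labeling on complete graphs.  His
guarantee makes no use of the particular metric, and it needs every
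edge to be present.  In pattern recognition the metric comes from a
chosen feature space, and some pairs may be missing or carry less
weight.  We determine how the best possible guarantee depends on the
space.

To any class $\X$ of metric spaces we attach a number $\rho(\X)$
between 1 and 3.  It is the largest gap between ``near'' and ``far''
with which distances in $\X$ can encode every bipartite graph.  Our
main result is that, under the Exponential Time Hypothesis (ETH),
\emph{the approximation threshold for metric labeling on dense graphs
with labels in $\X$ is exactly $\rho(\X)$}.  Here dense means that every
degree is linear in $n$.  A star algorithm with a constant number of
centers reaches any ratio above $\rho(\X)$ in polynomial time.  Any
ratio strictly between 1 and $\rho(\X)$ takes quasi-polynomial time,
and the same algorithm reaches it with logarithmically many centers.

For arbitrary metrics the threshold is 3.  For $\ell_p$ with fixed
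$1 \le p < \infty$ and unbounded dimension it is 1, so there is a
polynomial time approximation scheme (PTAS).  The two problems of
\cite{F18} have a PTAS if and only if $\rho(\X)=1$.  For those problems
we place the threshold between $(\rho+2)/3$ and $\min(\rho,2)$, and we
leave its exact value open when $\rho>1$.

On general graphs, metric labeling with $k$ labels has an
$O(\log k)$-approximation \cite{KT02,FRT04} and is NP-hard to
approximate within any constant \cite{CN07}.  For one fixed finite
metric the threshold on general graphs is the integrality gap of a
linear program, under the Unique Games Conjecture \cite{MNRS08}.  The
classical approximation schemes for dense instances \cite{AKK99,KS09}
assume a constant number of labels.  Here $k$ is part of the input.
Bounded VC dimension was used in \cite{ALS14} to obtain additive
approximation schemes for other quadratic problems.

Our algorithm guesses the labels of a sample and then proceeds greedily,
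as in \cite{GGR98,MS08}.  The number $\rho$ is a multiplicative relative
of the fat-shattering scale \cite{KS94}.  To lose no constant in the
sampling step we pass to partial Boolean functions, as in \cite{L01},
and use a lemma from \cite{AHHM21}.  The lower bound combines the
hardness of free games \cite{AIM14} with a Ramsey argument.

\section{The Separation Ratio}

Let $H$ be a finite bipartite graph with sides $A$ and $B$, and let
$b>1$.  A metric space $(X,d)$ \emph{separates $H$ with ratio $b$} if
there are points $p_u \in X$, for $u \in A \cup B$, and a number $a>0$
such that for all $u \in A$ and $v \in B$,
\begin{equation}
  d(p_u,p_v) \le a \ \text{ if $uv$ is an edge}, \qquad
  d(p_u,p_v) \ge ba \ \text{ otherwise}.
\end{equation}
A class $\X$ separates $H$ if one of its members does.  The
\emph{separation ratio} of $\X$ is
\begin{equation}
  \rho(\X) = \sup \bigl( \{1\} \cup
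  \{ b>1 : \X \text{ separates every finite bipartite graph with ratio } b \} \bigr).
\end{equation}
The triangle inequality on a path with three edges gives
$\rho(\X) \le 3$.

Let $H_q$ be the bipartite graph that joins each element of a $q$-element
set to the subsets containing it.  Every $H$ is an induced subgraph of
$H_q$ for $q \ge |A|+|B|$.  To see this, take a ground set containing
$A \cup B$ and represent $v \in B$ by its neighborhood together with $v$
itself.  So for each $b>\rho(\X)$ there is a $q$ such that $\X$ does not
separate $H_q$ with ratio $b$.

Algorithms receive the metric as a table of rational distances, and we
allow the table a small relative error.  For $\tau>0$ let $\X_\tau$
consist of the finite metric spaces $(L,d)$ that have a map $f$ into
some $(X,d_X) \in \X$ and a scale $\lambda>0$ with
$$\lambda\, d(p,p') \le d_X(f(p),f(p')) \le (1+\tau)\lambda\, d(p,p')
\qquad \text{for all } p,p' \in L.$$
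Clearly $\rho(\X_\tau) \le (1+\tau)\rho(\X)$.  The \emph{approximation
threshold} of a problem over $\X$ is the infimum of the ratios achieved
in polynomial time on $\X_\tau$ for some $\tau>0$.

\section{Sampling Distances}

We will estimate the average distance from a label to a set of points
using a sample whose size does not depend on the number of labels.  Some
labels may look much closer to the sample than they are to the whole
set.  This section shows that the separation ratio limits that effect.

A \emph{partial function} takes values in $\{0,1,*\}$.  A family of
partial functions \emph{shatters} a set if its restrictions to the set
include every $\{0,1\}$-valued function.  An \emph{extension} replaces
each $*$ by 0 or 1.  The next lemma and its proof are due to Alon,
Hanneke, Holzman and Moran \cite{AHHM21}.

\begin{lemma}
  \label{lem:extend}
  Suppose a family of partial functions on $\{1,\ldots,m\}$ shatters no
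  set of size $q$.  Then some set of at most $(m+1)^{q\log_2(m+1)}$
  functions contains an extension of every member.
\end{lemma}

\begin{proof}
For a family $\F$ let $s(\F)$ count the sets it shatters, and let
$\F_{i,c}$ be the members with value $c \in \{0,1\}$ at $i$.  A set
shattered by $\F_{i,0}$ or $\F_{i,1}$ omits $i$ and is shattered by
$\F$.  If both shatter it, then $\F$ also shatters its union with
$\{i\}$.  Hence $s(\F) \ge s(\F_{i,0})+s(\F_{i,1})$.

To extend a member $h$, start with $\F$ equal to the whole family and
scan $i=1,\ldots,m$.  Let $c$ maximize $s(\F_{i,c})$, with ties going to
0.  If $h(i)=1-c$, output $1-c$ and replace $\F$ by $\F_{i,1-c}$.
Otherwise output $c$.  Initially $s(\F) \le (m+1)^q$, each replacement
at least halves $s(\F)$, and $s(\F) \ge 1$ throughout because
$h \in \F$.  There are therefore at most $q\log_2(m+1)$ replacements,
and their positions determine the output.
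\end{proof}

Let $V=\{1,\ldots,n\}$ and let $s_1,\ldots,s_t$ be independent uniform
elements of $V$.  For a function $f$ on $V$ write
$$P[f] = \frac{1}{n}\sum_{u \in V} f(u), \qquad
  \Ph[f] = \frac{1}{t}\sum_{j=1}^t f(s_j).$$
We use $\E$ for expectation over the sample.  Given $q$ and $k$, set
\begin{equation}
  N_t = \min\bigl(k,\ (2t+1)^{q\log_2(2t+1)}\bigr), \qquad
  \gamma_t = \sqrt{2\ln(N_t+1)/t}.
\end{equation}
For fixed $q$ we have $\gamma_t \to 0$ as $t \to \infty$, uniformly in
$k$.

\begin{lemma}
  \label{lem:sample}
  Let $(L,d)$ be a $k$-point metric space that does not separate $H_q$
  with ratio $b>1$.  Let $x_1,\ldots,x_n \in L$ and write
  $d_z(u)=d(z,x_u)$.  Let $g:V \to [0,1]$, and let $Z \subseteq L$ be a
  nonempty set with $d_z(u) \le M$ whenever $z \in Z$ and $g(u)>0$.
  Then
  $$\E \max_{z \in Z} \bigl( P[g\,d_z] - b\,\Ph[g\,d_z] \bigr)_+ \le \gamma_t M.$$
\end{lemma}

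\begin{proof}
Writing each distance as an integral of indicator functions gives
$$P[g\,d_z] - b\,\Ph[g\,d_z] \le
  b \int_0^{M/b} \Bigl( P[g\,\one(d_z \ge ba)] - \Ph[g\,\one(d_z > a)] \Bigr)\, da.$$
So it suffices to show for each $a>0$ that
\begin{equation}
  \E \max_{z \in Z} \bigl( P[g\,\one(d_z \ge ba)] - \Ph[g\,\one(d_z>a)] \bigr)_+ \le \gamma_t.
  \label{eqn:level}
\end{equation}
By Jensen's inequality the left side does not decrease when $P$ is
replaced by the average over a second, independent sample of size $t$.
Generate both samples by drawing $u_1,\ldots,u_{2t}$ and then using fair
signs $\xi_j$ to decide which of $u_j$ and $u_{t+j}$ goes to which
sample.

Condition on $u_1,\ldots,u_{2t}$.  Define $h_z(i)$ to be 0 if
$d_z(u_i) \le a$, to be 1 if $d_z(u_i) \ge ba$, and to be $*$ otherwise.
If these partial functions shattered $q$ positions, $L$ would separate
$H_q$ with ratio $b$.  There are at most $k$ of them, so by
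Lemma~\ref{lem:extend} they have extensions in a set of size at most
$N_t$.  Any extension $h$ of $h_z$ satisfies
$$\one(d_z(u_i) \ge ba) \le h(i) \le \one(d_z(u_i)>a).$$
The difference between the two sample averages for $z$ is therefore at
most
$$\frac{1}{t}\sum_{j=1}^t \xi_j \bigl( g(u_j)h(j) - g(u_{t+j})h(t+j) \bigr).$$
For fixed $h$ this is an average of independent mean-zero variables in
$[-1,1]$, so it is sub-Gaussian with variance parameter $1/t$.  The
expected maximum of $N_t$ such averages and 0 is at most
$\sqrt{2\ln(N_t+1)/t}$.  This proves (\ref{eqn:level}).
\end{proof}

\section{Metric Labeling on Dense Graphs}

An instance has a metric space $(L,d)$ of $k$ labels, costs
$m_v:L \to [0,\infty]$ for $v \in V$, and symmetric weights
$w_{uv} \in [0,1]$ with $w_{vv}=0$.  A labeling $x \in L^n$ costs
\begin{equation}
  c(x) = \sum_{v \in V} m_v(x_v) + \sum_{u<v} w_{uv}\, d(x_u,x_v).
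\end{equation}
We write $x^*$ for an optimal labeling and assume its cost is finite.
The instance is \emph{$\delta$-dense} if $\sum_u w_{uv} \ge \delta n$ for
every $v$.  Complete graphs and balanced complete bipartite graphs are
$\frac12$-dense.

The algorithm labels the vertices in order.  Each vertex pays exactly
for its edges to labeled vertices.  It estimates its edges to later
vertices by a star to $t$ centers, and multiplies the estimate by $b$.  A
small additional pull toward the centers controls the error for distant
labels.

Fix rational parameters $1<b \le 4$ and $0<\eta \le 1$, and put
$\kappa=\eta\delta/2$.  For $v \in V$ define
$$g_v(u) = w_{uv}\,\one(u>v), \qquad f_v(u) = b\,g_v(u) + \eta\, w_{uv}.$$
Given centers $s_1,\ldots,s_t \in V$ and guessed labels
$a_1,\ldots,a_t \in L$, the star objective at $v$ is
\begin{equation}
  U_v(z) = \frac{1}{t}\sum_{j=1}^t f_v(s_j)\, d(z,a_j).
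\end{equation}
Vertices with too little weight on the centers are postponed.  They
form the set
\begin{equation}
  W = \{ v \in V : \Ph[f_v] < P[g_v] + \kappa \}.
\end{equation}
First label the vertices $v \notin W$ in increasing order,
\begin{equation}
  y_v = \argmin_{z \in L} \Bigl( m_v(z) + \sum_{u<v,\ u \notin W} w_{uv}\, d(y_u,z) + n\,U_v(z) \Bigr).
  \label{eqn:pass1}
\end{equation}
Then label each $v \in W$,
\begin{equation}
  y_v = \argmin_{z \in L} G_v(z), \qquad
  G_v(z) = m_v(z) + \sum_{u \notin W} w_{uv}\, d(y_u,z).
  \label{eqn:pass2}
\end{equation}
The output $\hat{x}$ is the cheapest $y$ over all choices of centers and
guessed labels.

To choose $t$, let $K=1000/(\eta\kappa)$ and require
\begin{equation}
  \bigl(2\gamma_t + 5/\sqrt{t}\,\bigr)K^3 \le \eta/2.
  \label{eqn:t}
\end{equation}
This holds for some $t$ that depends only on $q$, $\eta$ and $\delta$.
It implies $t \ge 100K^6$.

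\begin{theorem}
  \label{thm:alg}
  If $(L,d)$ does not separate $H_q$ with ratio $b$ and $t$ satisfies
  (\ref{eqn:t}), then on every $\delta$-dense instance
  $$c(\hat{x}) \le (1+\eta)(b+6\eta)\, c(x^*).$$
\end{theorem}

\begin{proof}
Draw the centers at random and take $a_j=x^*_{s_j}$.  Write
$d_z(u)=d(z,x^*_u)$, so that $U_v(z)=\Ph[f_v d_z]$.  Define
$$T_v(z) = P[g_v d_z], \qquad
  \mu_v = \frac{1}{n}\sum_{u \in V} w_{uv}\, d(x^*_u,x^*_v).$$
If $C$ is the pairwise part of $c(x^*)$, then $n\sum_v T_v(x^*_v)=C$ and
$n\sum_v \mu_v=2C$.

We claim there are random variables $e_v \ge 0$ with
$\E e_v \le \eta\mu_v$ such that, whenever $v \notin W$, every $z \in L$
satisfies
\begin{equation}
  T_v(z) + K^{-3} d(z,x^*_v) - U_v(z) + U_v(x^*_v)
  \le b\,T_v(x^*_v) + \eta\mu_v + e_v.
  \label{eqn:claim}
\end{equation}
To prove this, fix $v$ and drop it from the subscripts.  Let
$$o=x^*_v, \qquad \ell=d_o, \qquad w(u)=w_{uv}, \qquad r=d(z,o),$$
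and let $Q(z)$ be the left side of (\ref{eqn:claim}).  We have
$g \le w$, $f \le 5w$ and $\mu=P[w\ell]$.  For $\theta>0$, Markov's
inequality gives
\begin{equation}
  P[w\,\one(\ell>\theta\mu)] \le 1/\theta,
  \label{eqn:markov}
\end{equation}
and this is also true when $\mu=0$.

\emph{Labels with $r \le K^2\mu$.}  Let $I=\one(\ell \le K^3\mu)$ and
$J=1-I$, and split each average in $Q(z)$ accordingly.  Since
$|d_z-\ell| \le r$, the part carried by $J$ is
$$P[gJd_z] + \Ph[fJ(\ell-d_z)] \le P[gJ\ell] + rK^{-3} + 5r\,\Ph[wJ].$$
For the part carried by $I$, define
$$\Delta = \max_{z:\, d(z,o) \le K^2\mu} \bigl( P[gId_z] - b\,\Ph[gId_z] \bigr)_+,
  \qquad \Delta' = \bigl| \Ph[fI\ell] - P[fI\ell] \bigr|.$$
Using $f=bg+\eta w$, that part is
$$P[gId_z] - \Ph[fId_z] + \Ph[fI\ell] \le \Delta + b\,P[gI\ell] + \eta\mu + \Delta'.$$
Adding the two parts and the term $K^{-3}r$ gives
$Q(z) \le bT(o)+\eta\mu+e'$, where
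$$e' = \Delta + \Delta' + 2\mu/K + 5K^2\mu\,\Ph[wJ].$$
Lemma~\ref{lem:sample}, applied to $gI$ with $M=2K^3\mu$, gives
$\E\Delta \le 2\gamma_t K^3\mu$.  The function $fI\ell$ has values in
$[0,5K^3\mu]$, so $\E\Delta' \le 5K^3\mu/\sqrt{t}$.  By (\ref{eqn:t}) and
(\ref{eqn:markov}),
$$\E e' \le (\eta/2 + 7/K)\,\mu.$$

\emph{Labels with $r>K^2\mu$.}  The triangle inequality gives
$T(z) \le T(o)+rP[g]$ and
$$d_z-\ell \ge |r-\ell|-\ell = r-2\min(r,\ell).$$
When $v \notin W$ we have $\Ph[f] \ge P[g]+\kappa$, and hence
\begin{equation}
  Q(z) \le T(o) - (\kappa-K^{-3})\,r + 10\,\Ph[w\min(r,\ell)].
  \label{eqn:far}
\end{equation}
Let $\mathcal{B}$ be the event $\Ph[w\,\one(\ell>K\mu)]>\kappa/20$.  We
have $\min(r,\ell) \le r/K + r\,\one(\ell>K\mu)$.  Outside $\mathcal{B}$,
(\ref{eqn:far}) therefore gives
$$Q(z) \le T(o) + r\,(-\kappa + 11/K + \kappa/2) \le T(o).$$
On $\mathcal{B}$ we use $\min(r,\ell) \le \ell$ instead.  In both cases
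$Q(z) \le T(o)+e''$, where
$$e'' = 10\,\Ph[w\ell]\,\one(\mathcal{B}).$$
By symmetry $\E e''=10\,\E[w(s_1)\ell(s_1)\one(\mathcal{B})]$.  Since
$1/t \le \kappa/40$, the event $\mathcal{B}$ implies
$$\frac{1}{t}\sum_{j=2}^t w(s_j)\,\one(\ell(s_j)>K\mu) > \kappa/40.$$
This last event is independent of $s_1$.  By (\ref{eqn:markov}) and
Markov's inequality its probability is at most $40/(\kappa K)$.  Thus
$\E e'' \le 400\mu/(\kappa K)$.  Our choice of $K$ makes
$7/K+400/(\kappa K) \le \eta/2$, so the claim holds with $e_v=e'+e''$.

\emph{Choice of centers.}  Density gives $P[f_v] \ge P[g_v]+2\kappa$, and
$f_v$ has values in $[0,5]$.  By Chebyshev's inequality,
$$\Pr(v \in W) \le \frac{25}{4t\kappa^2} \le \frac{1}{2K^3}.$$
So $|W| \le K^{-3}n$ with probability at least $1/2$.  The variable
$n\sum_v e_v$ is non-negative with mean at most $2\eta C$.  We can
therefore fix centers for which
\begin{equation}
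  |W| \le K^{-3}n, \qquad n\sum_{v} e_v \le 4\eta C.
  \label{eqn:good}
\end{equation}

\emph{First pass.}  Start from $x^*$ and replace $x^*_v$ by $y_v$ for
each $v \notin W$ in increasing order.  Consider the change in cost at
step $v$.  By (\ref{eqn:pass1}), the term $m_v$ and the edges to earlier
vertices outside $W$ together increase by at most
$n(U_v(x^*_v)-U_v(y_v))$.  The edges to earlier vertices in $W$ increase
by at most $|W|\,d(y_v,x^*_v)$.  The edges to later vertices change by
$n(T_v(y_v)-T_v(x^*_v))$.  By (\ref{eqn:claim}) with $z=y_v$, the total
increase is at most
$$n\bigl( (b-1)T_v(x^*_v) + \eta\mu_v + e_v \bigr).$$
Let $x'$ be the resulting labeling, which equals $y$ outside $W$ and
$x^*$ on $W$.  Summing over $v$ and using (\ref{eqn:good}),
$$c(x') \le c(x^*) + (b-1+6\eta)\,C \le (b+6\eta)\,c(x^*).$$

\emph{Second pass.}  For $v \in W$, (\ref{eqn:pass2}) gives
$G_v(y_v) \le G_v(x^*_v)$.  So $c(y)-c(x')$ is at most the increase on
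the edges inside $W$.  Each $v$ has weight at least $\delta n/2$ to
vertices $u \notin W$.  The triangle inequality through their labels
$y_u$ gives
$$\frac{\delta n}{2}\, d(y_v,x^*_v) \le G_v(y_v)+G_v(x^*_v) \le 2G_v(x^*_v).$$
The quantities $G_v(x^*_v)$ for $v \in W$ are disjoint parts of $c(x')$.
It follows that
$$c(y)-c(x') \le |W|\sum_{v \in W} d(y_v,x^*_v)
  \le \frac{4}{\delta K^3}\, c(x') \le \eta\, c(x').$$
The algorithm tries these centers and guesses, so
$c(\hat{x}) \le c(y)$, which completes the proof.
\end{proof}

There are $(nk)^t$ choices of centers and guesses.  For each of them the
two passes take $O(n(n+t)k)$ arithmetic operations.

\begin{remark}
  For fixed $q$, $\eta$ and $\delta$ the running time is polynomial.  The
  number of centers can be taken to be $q\log^2(q+1)$ times a polynomial
  in $1/(\eta\delta)$.
\end{remark}

A space with $k$ points cannot separate $H_q$ with any ratio above 1 when
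$2^q>k$.  Also $N_t \le k$, so (\ref{eqn:t}) holds for some
$t=O(\log k)$ when $\eta$ and $\delta$ are fixed.

\begin{remark}
  \label{rem:quasi}
  For fixed $\epsilon,\delta>0$ and an arbitrary metric, $O(\log k)$
  centers give a ratio of $1+\epsilon$ in time $(nk)^{O(\log k)}$.
\end{remark}

\section{Similar Elements}

The similar elements problem on a graph is the case of metric labeling
where the weights are 0 or 1, and $m_v$ is 0 on a set $S_v$ and infinite
elsewhere.  We show that Theorem~\ref{thm:alg} cannot be improved even in
this case.

The definition of $\rho$ gives no way to compute points that separate a
graph.  We get around this by showing that four fixed distances suffice.
A pair of vertices in a bipartite graph is of one of four \emph{kinds}:
inside $A$, inside $B$, an edge, or a non-edge between the sides.

We use the Ramsey theorem for ordered relational structures
\cite{NR77,AH78}.  Ordering $A$ before $B$ and applying it once for each
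kind gives the following statement.  For every bipartite graph $H$ and
every number of colors, there is a bipartite graph $H'$ such that any
coloring of the pairs of vertices of $H'$ admits an induced copy of $H$,
with sides preserved, in which the color of a pair depends only on its
kind.

\begin{lemma}
  \label{lem:four}
  Let $1<b<\rho(\X)$ and $\tau>0$.  There are positive rationals
  $d_A,d_B,d_0,d_1$ with $d_1 \ge b\,d_0$ and $d_A,d_B \le 2d_0$ that
  have the following property.  For every bipartite graph, assigning
  these distances to the four kinds of pairs, in the order above, gives a
  metric in $\X_\tau$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the reciprocal of an integer, with
$\sigma \le \frac{\tau}{1+\tau}\cdot\frac{b-1}{2}$.  For $q \ge 2$ let
$H'$ be the Ramsey graph for $H_q$ and $3/\sigma+1$ colors.  Attach a new
pendant neighbor to each vertex of $H'$.  Then add one vertex to each
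side and join each of the two to the entire opposite side.

Separate the enlarged graph with ratio $b$ in a member of $\X$, and
rescale so that $a=1$.  Let $d$ denote the distances between the points
representing $H'$.  The last two added vertices force $d \le 3$.  The
pendant neighbors force $d \ge b-1$ for distinct vertices on the same
side.

Color each pair by $d'=\sigma\lceil d/\sigma \rceil$.  Rounding up
preserves the triangle inequality.  Take a copy of $H_q$ on which $d'$
has one value for each kind, and call the values $d_A,d_B,d_0,d_1$.  Then
$d_0 \le 1$ and $d_1 \ge b$.  On each side of $H_q$ some two vertices
have a common neighbor, so $b-1 \le d_A,d_B \le 2d_0$.  All four values
are thus at least $(b-1)/2$.  By the choice of $\sigma$ we get
$d'/(1+\tau) \le d \le d'$ on the copy, so $d'$ is a metric in
$\X_\tau$.

There are finitely many possible quadruples, so one of them occurs for
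infinitely many $q$.  Every bipartite graph is an induced subgraph of
$H_q$ for one of these $q$.
\end{proof}

In a \emph{free game} two players receive independent uniform questions
and answer them separately.  A table determines which combinations of
questions and answers are accepted.  The \emph{value} is the largest
acceptance probability over all strategies.

We use the protocol of Aaronson, Impagliazzo and Moshkovitz
\cite{AIM14}, followed by a constant number of parallel repetitions
\cite{R98}.  For every fixed $s>0$, this turns a 3SAT formula of size $m$
into a free game in time $2^{\sqrt{m}\,(\log m)^{O(1)}}$.  The value is 1
if the formula is satisfiable and at most $s$ otherwise.  ETH implies
that 3SAT cannot be decided in time $2^{O(m^{1-\epsilon})}$ for any
$\epsilon>0$ \cite{IPZ01}.

\begin{theorem}
  \label{thm:hard}
  Assume ETH and fix $\tau>0$ and $0<\epsilon<1$.  Suppose an algorithm
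  achieves ratio $r \ge 1$ for similar elements with labels in $\X_\tau$,
  in time $N^{O((\log N)^{1-\epsilon})}$ on inputs of size $N$.  If it
  does so on balanced complete bipartite graphs, then $r \ge \rho(\X)$.
  If it does so on complete graphs, then $r \ge (\rho(\X)+2)/3$.
\end{theorem}

\begin{proof}
We may assume $\rho(\X)>1$.  Take $1<b<\rho(\X)$ and $s>0$ with
$b(1-s)>1$, and fix the constants from Lemma~\ref{lem:four}.  Convert a
formula into a free game.  Duplicating all of a player's questions the
same number of times preserves the value, so we can give both players
$n$ questions.

Let $A$ and $B$ be the sets of question--answer pairs of the two
players, with an edge for each accepted combination.  Give $A \cup B$ the
metric of Lemma~\ref{lem:four}.  For each question $v$ let $S_v$ be the
set of pairs with question $v$.  These $2n$ sets are disjoint, and
selecting an element from each amounts to choosing strategies.

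On $K_{n,n}$ a satisfiable formula gives a solution of cost $n^2d_0$.
For an unsatisfiable formula every solution costs at least
$(1-s)n^2d_1 \ge b(1-s)n^2d_0$.  The gap is at least $b(1-s)$.

On $K_{2n}$ every solution pays the same additional amount
$\binom{n}{2}(d_A+d_B) \le 2n^2d_0$.  The gap is then at least
$(2+b(1-s))/3$.

We have $\log N \le \sqrt{m}\,(\log m)^{O(1)}$.  An algorithm whose ratio
is below the gap would thus decide 3SAT in time
$2^{m^{1-\epsilon/2}(\log m)^{O(1)}}$, contrary to ETH.  Let
$b \to \rho(\X)$ and $s \to 0$.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Assume ETH.  Let $\X$ be any class of metric spaces and let
  $\rho=\rho(\X)$.
  \begin{enumerate}
  \item For every fixed $0<\delta \le \frac12$, metric labeling and
    similar elements on $\delta$-dense graphs both have approximation
    threshold exactly $\rho$ over $\X$.
  \item On complete graphs both thresholds lie between $(\rho+2)/3$ and
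    $\min(\rho,2)$.  In particular, each problem has a PTAS if and only
    if $\rho=1$.
  \end{enumer ate}
  The upper bounds do not use ETH.
\end{theorem}

\begin{proof}
Given a rational $b$ with $\rho<b \le 4$, choose $\tau$ so that
$(1+\tau)\rho<b$.  Then $b>\rho(\X_\tau)$, so there is a $q$ such that no
member of $\X_\tau$ separates $H_q$ with ratio $b$.
Theorem~\ref{thm:alg} gives ratio $(1+\eta)(b+6\eta)$ in polynomial time,
and this can be made arbitrarily close to $\rho$.  The bound of 2 on
complete graphs is from \cite{F18}.  The lower bounds are
Theorem~\ref{thm:hard}.
\end{proof}

\begin{remark}
  By Theorem~\ref{thm:hard} and Remark~\ref{rem:quasi}, under ETH the
  time needed on dense graphs for a fixed ratio strictly between 1 and
  $\rho(\X)$ is $N^{(\log N)^{1+o(1)}}$.
\end{remark}

\section{Particular Metrics}

Theorem~\ref{thm:main} reduces the approximability question to a
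geometric one.  We now evaluate or bound $\rho$ for some common spaces.
For normed spaces the class contains all dimensions.

\begin{theorem}
  The separation ratio has the following values.
  \begin{enumerate}
  \item It is 3 for the class of all metrics, for $\ell_\infty$, and for
    the Hausdorff distance between finite subsets of the line.
  \item It is 1 for $\ell_p$, for each $1 \le p<\infty$.
  \item It is $3^\theta$ for the metrics of the form $d^\theta$, where $d$
    is any metric and $0<\theta \le 1$ is fixed.  Thus every number in
    $[1,3]$ occurs.
  \item It is 1 for metrics of negative type, for metrics of bounded
    doubling dimension, and for shortest-path metrics of graphs excluding
    a fixed minor.
  \item It is at least $2^{|1/2-1/p|}$ for the Schatten $p$-norm on
    matrices.
  \end{enumerate}
\end{theorem}

\begin{proof}
(1) The distances $(d_A,d_B,d_0,d_1)=(2,2,1,3)$ define a metric on any
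bipartite graph.  Every finite metric embeds isometrically in
$\ell_\infty$.  The map $x \mapsto \{3i+x_i : 1 \le i \le m\}$ takes the
$\ell_\infty$ distance on $[0,1]^m$ to the Hausdorff distance.

(2) Suppose every bipartite graph is separated with ratio $b>1$.  Then
for each $m$ there are vectors $x_1,\ldots,x_m$ and $y_1,\ldots,y_m$ with
$\|x_i-y_j\| \le 1$ for $i \le j$ and $\|x_i-y_j\| \ge b$ for $i>j$.
After translating $x_1$ to 0, all of them have norm at most 2.  An
ultraproduct of $L_p$ spaces is an $L_p$ space \cite{DK72}, so some $L_p$
space contains two infinite bounded sequences with these inequalities.
Krivine and Maurey \cite{KM81} proved that bounded sequences in $L_p$
satisfy
$$\lim_i \lim_j \|x_i-y_j\| = \lim_j \lim_i \|x_i-y_j\|$$
along free ultrafilters.  Here the left side is at most 1 and the right
side is at least $b$, a contradiction.

(3) Raising all distances to the power $\theta$ raises $\rho$ to the
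power $\theta$.

(4) The square root of a metric of negative type is Euclidean, so that
case follows from (2) and the observation just made.  If $H_q$ is
separated with ratio $b$, the $q$ points of the ground set have mutual
distances between $(b-1)a$ and $2a$.  This bounds $q$ in terms of $b$ and
the doubling dimension.  These points are also shattered by balls of
radius $a$, which is impossible in a graph with no $K_q$ minor
\cite{CEV07,BT15}.

(5) Given a bipartite graph, work in $(\mathbb{R}^2)^{\otimes A}$.  For
$u \in A$ let $M_u$ act by
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on factor
$u$.  For $v \in B$ let $M_v$ act by
$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ on each
factor adjacent to $v$.  If $uv$ is an edge the two matrices anticommute,
and all singular values of $M_u-M_v$ equal $\sqrt{2}$.  Otherwise they
act on disjoint factors, and half of the singular values are 0 and half
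are 2.  The two norms are in the proportion $2^{1/2}:2^{1-1/p}$.  This
proves the bound for $p>2$.  For $p<2$ apply the construction to the
bipartite complement.
\end{proof}

Under ETH, then, the similar elements problem has a PTAS for every vector
$p$-norm with $p<\infty$, while among Schatten norms it has one only for
$p=2$.

\begin{remark}
  The lower bounds concern inputs given by a table of distances.  For
  $\ell_\infty$ and the Hausdorff distance the embeddings above take
  polynomial time, so the bounds also hold when the points are given
  explicitly.  The matrices in (5) have exponential size, and we make no
  claim about explicitly given matrices.
\end{remark}

\end{document}
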